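# Asymptotically optimal decision-dependent Wasserstein radii for standard quadratic optimization under GOE noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard quadratic optimization problem (StQP) asks for the minimum of a quadratic form on the standard simplex in $\mathbb R^n$. Bomze, de Vicente, Lisser and Zhang proposed to protect against a sampled data matrix by a Wasserstein ball whose radius depends on the decision. We study how this radius should be chosen. We construct an explicit radius from a concave majorant attached to the sorted decision. It carries an out-of-sample guarantee under a Bernstein condition with known parameters, which covers the Gaussian Orthogonal Ensemble (GOE) and the Wishart Ensemble.

For GOE noise we prove two converses. First, at every decision with $o(n)$ nonzero entries, no permutation-invariant radius with this guarantee is smaller by more than a factor $1-o(1)$. Second, no decision rule of any kind has an asymptotically smaller worst-case excess cost against the permutations of such a decision. The second statement needs a spread condition, which always holds for support size $n^{o(1)}$. For GOE noise and arbitrary decisions bounded away from the barycenter, we identify the asymptotically smallest invariant radius as a Gaussian expectation.

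**Keywords:** decision-dependent ambiguity, out-of-sample guarantee, Gaussian Orthogonal Ensemble, transportation-information inequality, generalized random energy model

## 1 Introduction

### 1.1 Motivation and historical remarks

For a symmetric matrix $Q$ of order $n$, the StQP is
$$\min_{x\in\Delta}x^\top Qx,\qquad \Delta:=\{x\in\mathbb R^n_+:e^\top x=1\}.$$
It contains the maximum clique problem [1]. Robust and distributionally robust chance-constrained versions are studied in [2, 3].

Bomze, de Vicente, Lisser and Zhang [4] assume that $N$ noisy copies of $Q$ are observed, with mean $\overline Q$. They show that a Wasserstein ball of radius $\theta(x)$ leads to the objective $x^\top\overline Qx+\theta(x)\,x^\top x$. As in [5], the radius may depend on the decision. They suggest a constant radius, the radius $\gamma/x^\top x$, and more generally $1/x^\top Rx$.

The statistical purpose of the radius is to make the robust optimal value an upper bound on the true cost of the computed decision [6, 7]. The guarantees in [4] concern constant radii only. Those that hold for all decisions at once need order $n/\sqrt N$ [4, Theorem B.5]. The dimension-free bound [4, Theorem 4.14] applies to one direction fixed in advance. For GOE noise the best constant radius has order $\sqrt{n/N}$, by the work of Montanari and Richard [8].

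This leaves three questions about the model of [4]. Which decision-dependent radii give a guarantee? Is there a smallest one? Could a different method use the data better? Sparse decisions matter most here, since clique solutions and solutions of random StQPs [9] typically have small support. Optimality of distributionally robust optimization is known in a different sense, for relative entropy balls and large deviations as $N\to\infty$ [10].

The questions lead to the maximum of a Gaussian quadratic form over all permutations of a given vector. Its order of magnitude is accessible through Chevet's inequality [11] and the sorted $\ell_1$-norm of sparse regression [12], and we claim no novelty for the order. Optimality requires its exact asymptotics, as a function of the vector.

For vectors with equal nonzero entries this is the large average submatrix problem [13, 14], whose planted versions have sharp thresholds [15, 16, 17]. For planted submatrices with unequal entries, [18] gives detection limits up to logarithmic factors. Chen and Sen [19] find the maximum over an entire $\ell_p$-sphere. We obtain the asymptotics for every nonnegative vector with support size $o(n)$.

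Several ideas are borrowed. The concave majorant is the one that solves the generalized random energy model [20, 21], although our process has no tree structure. Splitting a vector into large and small entries follows [19]. Passing from small relative entropy to the impossibility of estimation follows [17].

### 1.2 Notations, contributions and organization of the paper

**Vectors.** We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For a permutation $\pi$, the vector $x_\pi$ has $x_i$ in position $\pi(i)$. A vector is *sorted* if $x_1\ge\dots\ge x_n\ge0$. In that case $d_j:=x_j-x_{j+1}$, with $x_{n+1}=0$. The vector $x_{\le k}$ keeps the first $k$ entries and sets the others to zero; $x_{>k}$ and $x_{\ge k}$ are analogous. The sum of the $j$ largest entries of $g$ is $T_j(g)$.

**Matrices and distributions.** The space $\mathcal S^n$ of symmetric matrices carries the Frobenius inner product. The matrix $M_T$ keeps the entries of $M$ in $T\times T$ and is zero elsewhere. Throughout, $G$ is standard Gaussian in $\mathcal S^n$, so $\sqrt2\,G\sim\mathrm{GOE}(n)$. Relative entropy is $D(\cdot\|\cdot)$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line. Other subscripts indicate dependence on parameters.

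**Entropy weights.** Put
$$h_k:=\log(en/k),\qquad H_k:=h_1+\dots+h_k=\log\frac{(en)^k}{k!},\qquad H_0:=0 .$$
Then $h_k\ge1$, the product $kh_k$ increases on $[n]$, and
$$kh_k\le H_k\le k(h_k+1),\qquad \log\binom nk+k\le H_k\le 2n. \tag{1}$$

**Main contributions and organization.** Our radius has leading term $\sqrt{c/N}\;\Gamma(x)/\|x\|^2$. Here $c$ is the variance parameter of the noise and $\Gamma$ is the explicit function of Definition 2.3. This paper

- proves an out-of-sample guarantee with this radius, for all $n$ and $N$, under a Bernstein condition (Theorem 3.4 and Corollary 3.5);
- shows that, under GOE noise, it is asymptotically the smallest permutation-invariant radius at every decision with support size $o(n)$ (Theorem 4.4);
- shows that, under GOE noise, valid invariant radii of the form $1/x^\top Rx$ exceed ours by a factor of order at least $n^{1/4}/\sqrt{\log n}$ at some decisions (Corollary 4.5);
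- shows that, under GOE noise, the resulting excess cost is asymptotically optimal among all decision rules, for decisions of support size $k=o(n)$ with $k\|x\|^2=(n/k)^{o(1)}$ (Theorem 4.6).

Section 2 introduces the model and the function $\Gamma$. Section 3 proves the guarantee and Section 4 the converses. Section 5 concludes. Appendix A treats decisions with large support.

## 2 Basics on decision-dependent radii

### 2.1 The setting

Let $\widetilde Q\in\mathcal S^n$ be random with unknown mean $Q$. We observe $N$ independent copies, with empirical distribution $\widehat{\mathbb P}_N$ and mean $\overline Q$. A *radius* is a continuous function $\theta:\Delta\to(0,\infty)$ fixed before sampling. It is *invariant* if $\theta(x_\pi)=\theta(x)$ for all $x$ and $\pi$.

For the $p$-Wasserstein distance with Frobenius cost and any $p\ge1$, [4, Corollary 3.8] gives
$$\widehat J:=\min_{x\in\Delta}\ \sup_{W_p(\mathbb P,\widehat{\mathbb P}_N)\le\theta(x)}\mathbb E_{\mathbb P}[x^\top\widetilde Qx]=\min_{x\in\Delta}\big\{x^\top\overline Qx+\theta(x)\|x\|^2\big\}. \tag{2}$$
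Let $\widehat x$ be a minimizer. The out-of-sample guarantee at level $\beta\in(0,1)$ is
$$\mathbb P\big[\widehat x^\top Q\widehat x\le\widehat J\,\big]\ge1-\beta. \tag{3}$$
We do not require the ball to contain the true distribution.

**Assumption 2.1.** There are known $c>0$ and $b\ge0$ such that, whenever $\|A\|_F=1$, $\tau\ge0$ and $b\tau<1$,
$$\log\mathbb E\exp\big(\tau\langle A,\widetilde Q-Q\rangle\big)\le\frac{c\tau^2}{2(1-b\tau)} .$$

The entries of $\widetilde Q$ need not be independent.

**Proposition 2.2.** *Assumption 2.1 holds in each of the following cases.*

1. *The* GOE model *$\widetilde Q=Q+\sqrt c\,G$, with $b=0$.*
2. *Any law satisfying the transportation-information inequality $W_p\le\sqrt{2cD}$ of [4, Assumption 4.10], with $b=0$.*
3. *The Wishart model $\widetilde Q=Q_{\rm nom}+\rho W$, where $\rho>0$ and $W\sim\mathcal W_n(I,\nu)$, with $c=2\nu\rho^2$ and $b=2\rho$.*

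*Proof.* The first case is immediate. The second follows from $W_1\le W_p$ and the Bobkov–Götze theorem [22]. In the third, $\langle A,W\rangle$ is a combination of independent $\chi^2(\nu)$ variables whose coefficients are the eigenvalues of $A$. Now use $-u-\frac12\log(1-2u)\le u^2/(1-2|u|)$ for $|u|<\frac12$. ∎

Put $Z:=\sqrt{N/c}\,(Q-\overline Q)$ and $b':=b/\sqrt{cN}$. Under Assumption 2.1, the Chernoff bound [23, Section 2.4] gives
$$\mathbb P\big[\langle A,Z\rangle>\|A\|_F(\sqrt{2u}+b'u)\big]\le e^{-u}\qquad(A\in\mathcal S^n,\ u\ge0). \tag{4}$$
In the GOE model, $Z$ has the law of $G$.

### 2.2 A concave majorant

**Definition 2.3.** Let $x$ be sorted and $s_k:=x_1^2+\dots+x_k^2$, with $s_0=0$. Take the least concave majorant of the points $(H_k,s_k^2)$, $0\le k\le n$. Its maximal linear pieces divide $[n]$ into *blocks* $(l,r]$. Put
$$\Gamma(x):=\sum_{\text{blocks }(l,r]}\sqrt{2\,(H_r-H_l)\,(s_r^2-s_l^2)},\qquad \Lambda(x):=\sum_{i=1}^n x_i\sqrt{h_i}.$$
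Both functions extend to $\mathbb R^n_+$ by sorting.

One sort and one planar convex hull compute $\Gamma(x)$. The zero entries, if any, form a last block of slope zero, which we discard. Put $\sigma_i:=(s_i^2-s_{i-1}^2)^{1/2}$. For $i$ in a block $(l,r]$ of the support, put
$$\lambda_i:=\Big(\frac{s_r^2-s_l^2}{2(H_r-H_l)}\Big)^{1/2}.$$
By concavity, the $\lambda_i$ are positive and nonincreasing. Sums containing $\lambda_i$ run over the support. Note that $x_i\sqrt{s_i}\le\sigma_i\le\sqrt2\,\|x\|x_i$ and $\|\sigma\|=\|x\|^2$.

**Lemma 2.4.** *Let $x\ne0$ be sorted. Call $u\in\mathbb R^n_+$ feasible if $\sum_{i\le k}u_i^2\le2H_k$ for all $k$. Then:*

*(a) $\displaystyle\Gamma(x)=\sum_i\frac{\sigma_i^2}{\lambda_i}=\sum_i\Big(\frac{\sigma_i^2}{2\lambda_i}+\lambda_ih_i\Big)=\max_{u\text{ feasible}}\sum_i\sigma_iu_i$. In particular, $\Gamma$ is continuous.*

*(b) $\sum_i\lambda_i\sqrt{h_i}\le3\|x\|_1\|x\|$.*

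*(c) $\frac12\|x\|\Lambda(x)\le\Gamma(x)\le8\|x\|\Lambda(x)$.*

*(d) $\sum_jd_j\,j\sqrt{h_j}\le\Lambda(x)$, and $\|x_{\ge K}\|\le\Lambda(x)/\sqrt{Kh_K}$ for all $K\in[n]$.*

*Proof.* (a) The first two identities hold block by block. For feasible $u$, use $\sigma_iu_i\le\sigma_i^2/(2\lambda_i)+\lambda_iu_i^2/2$. Since $\lambda$ is nonincreasing, summation by parts gives $\sum\lambda_iu_i^2\le2\sum\lambda_ih_i$. Equality holds at $u_i=\sigma_i/\lambda_i$, which is feasible because all points lie on or below the majorant.

(b) Consider a block $B=(l,r]$ with multiplier $\lambda$, and let $m=l+\lfloor|B|/2\rfloor$. The point with index $m$ lies on or below the chord, so
$$2\lambda^2(r-m)h_r\le2\lambda^2(H_r-H_m)\le s_r^2-s_m^2\le2\|x\|^2(r-m)x_{m+1}^2 .$$
At least half of the entries in $B$ are at least $x_{m+1}$. Hence
$$|B|\lambda\sqrt{h_r}\le2\|x\|\sum_{i\in B}x_i. \tag{5}$$
The average of $h_i$ over $B$ is at most $H_r/r\le2h_r$. Thus $\sum_{i\in B}\sqrt{h_i}\le|B|\sqrt{2h_r}$, and (b) follows from (5).

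(c) The block $B$ contributes $2\lambda(H_r-H_l)\le4|B|\lambda h_r$ to $\Gamma$, so (5) gives the upper bound.

For the lower bound, let $j$ be the first index with $s_j\ge\|x\|^2/2$. The feasible vector $u_i=\sqrt{2h_i}$ gives $\Gamma(x)\ge\|x\|\sum_{i\ge j}x_i\sqrt{h_i}$. The multiple of $\sigma_{\ge j}$ with norm $\sqrt{2H_{j-1}}$ is also feasible. It gives
$$\Gamma(x)\ge\sqrt{\tfrac32H_{j-1}}\,\|x\|^2\ge\|x\|\sum_{i<j}x_i\sqrt{h_i},$$
by Cauchy–Schwarz. Add the two bounds.

(d) Summation by parts gives $\Lambda(x)=\sum_jd_j\sum_{i\le j}\sqrt{h_i}$, which proves the first claim. Moreover $\|x_{\ge K}\|\le\sum_{j\ge K}d_j\sqrt j$, and $\sqrt j\le j\sqrt{h_j}/\sqrt{Kh_K}$ for $j\ge K$. ∎

If $x\in\mathbb R^n_+$ has at most $k$ nonzero entries, then (c) and (d) give
$$\Gamma(x)\ge\tfrac12\sqrt{h_k}\,\|x\|_1\|x\|,\qquad \Gamma(x)\ge\tfrac12\sqrt{h_1}\,\|x\|^2. \tag{6}$$

**Example 2.5.** If $x\in\Delta$ is uniform on $k$ coordinates, its support is one block, and $\Gamma(x)/\|x\|^2=\sqrt{2H_k}$.

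Now give one coordinate the weight $k^{-1/2}$ and spread the rest evenly over $\ell$ others, a shape like that of the optimizers in [19]. Suppose that $k\to\infty$, $\ell/k\to\infty$ and $h_\ell\sim h_k\to\infty$. Again $\|x\|^2\sim1/k$. However, the choice $u_i=\sqrt{2h_i}$ gives $\Gamma(x)/\|x\|^2\ge(\sqrt2-o(1))\sqrt{2H_k}$. So $\Gamma$ is not a function of $x^\top x$, even asymptotically.

## 3 Out-of-sample performance guarantees

### 3.1 Layered matrices

We reveal the coordinates of a decision from largest to smallest. Each coordinate adds one layer to $xx^\top$. Linear combinations of the first $k$ layers turn out to have metric entropy of order $k$, although there are $k!$ possible orders.

**Definition 3.1.** Let $S\subseteq[n]$ have $k\ge1$ elements. A matrix $M\in\mathcal S^n$ is *layered on $S$* if it vanishes outside $S\times S$ and
$$M_{\iota(i)\iota(j)}=m_{\max\{i,j\}}\,y_iy_j$$
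for some bijection $\iota:[k]\to S$, some $m\in\mathbb R^k$ and some $y_1\ge\dots\ge y_k>0$. Let $\mathcal M(S)$ be the set of such matrices with $\|M\|_F\le1$.

If $M$ is layered on $S$ and $\emptyset\ne T\subseteq S$, then $M_T$ is layered on $T$.

**Lemma 3.2.** *For $0<\varepsilon\le1$, the set $\mathcal M(S)$ contains an $\varepsilon$-net with at most $(2/\varepsilon)^{C_0k}$ elements.*

*Proof.* Given $M\in\mathcal M(S)$, put
$$y^{(j)}=\sum_{i\le j}y_ie_{\iota(i)},\quad p_j=\frac{y^{(j)}}{\|y^{(j)}\|},\quad a_j=m_jy_j\|y^{(j)}\|,\quad B=\sum_ja_j\,p_je_{\iota(j)}^\top .$$
Then $M=B+B^\top-\operatorname{Diag}(B)$ and $\|a\|=\|B\|_F\le1$. As $y$ is nonincreasing,
$$p_i^\top p_j=\|y^{(i)}\|/\|y^{(j)}\|\ge\sqrt{i/j}\qquad(i\le j). \tag{7}$$

Let $\eta=\varepsilon/16$, and let $q\in[\eta^{-2},2\eta^{-2})$ be a power of two. For $0\le l\le\lceil\log_2k\rceil$ put $k_l=\min\{k,2^l\}$ and $S_l=\iota([k_l])$. Then $\sum_lk_l\le3k$.

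For $2^{l-1}<j\le k_l$, round $j$ up to a multiple of $\max\{1,2^{l-1}/q\}$, and let $r(j)$ be the smaller of this number and $k$. The map $r$ is nondecreasing and satisfies $r\circ r=r$. It takes at most $q$ values in each dyadic range, and
$$(1-1/q)\,r(j)\le j\le r(j)\le k_l .$$
By (7), $\|p_j-p_{r(j)}\|\le\sqrt2\,\eta$. Also by (7), $p_{r(j)}$ is $\rho_j$ times the restriction of $p_{k_l}$ to $\iota([r(j)])$, for some $1\le\rho_j\le\sqrt2$.

Record the following data:

- the nested sets $S_l$, with at most $2^{3k}$ possibilities;
- the label $r(j)$ of each element $\iota(j)$, with at most $q^k$ further possibilities;
- for each $l$, a unit vector within $\eta$ of $p_{k_l}$ from a fixed net of the sphere in $\mathbb R^{S_l}$, with at most $(3/\eta)^{3k}$ possibilities in total;
- a vector within $\eta$ of $\sum_ja_j\rho_je_{\iota(j)}$ from a fixed net of the ball of radius $\sqrt2$ in $\mathbb R^S$, with at most $(4/\eta)^k$ possibilities.

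The set $\iota([r(j)])$ consists of the elements with label at most $r(j)$, so the data determine it.

In $B$, first replace $p_j$ by $p_{r(j)}$. Then replace the vectors $p_{k_l}$ by their approximations, and finally do the same for the coefficients $a_j\rho_j$. The resulting matrix depends only on the data. Summing squares over columns shows that the three errors are at most $\sqrt2\eta$, $\sqrt2\eta$ and $\eta$.

Thus $(C/\eta)^{6k}$ balls of radius $8\eta$ cover $\mathcal M(S)$. Choose one element of $\mathcal M(S)$ in each ball that meets it. ∎

The next lemma is the usual chaining argument, started at a scale that preserves the leading constant.

**Lemma 3.3.** *Let $Z$ satisfy (4), and let $H,t\ge0$ and $d\ge1$. Suppose that a subset $\mathcal M$ of the Frobenius unit ball contains an $\varepsilon$-net of size at most $e^H(2/\varepsilon)^d$ for each $\varepsilon\in(0,1]$. Then, with probability at least $1-e^{-t}$,*
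$$\sup_{M\in\mathcal M}\langle M,Z\rangle\le\sqrt{2(H+t)}+C\sqrt d+Cb'(H+t+d).$$

*Proof.* Put $V=H+t+d$, and take nets $\mathcal N_i$ at the scales $\varepsilon_i=2^{-i}\sqrt{d/V}$. Apply (4) to each element of $\mathcal N_0$, with
$$u_0=H+d\log(2/\varepsilon_0)+t+1\le V+2\sqrt{Vd}\le(\sqrt V+\sqrt d)^2 .$$
Outside an event of probability $e^{-t-1}$, the maximum over $\mathcal N_0$ is at most $\sqrt{2(H+t)}+2\sqrt{2d}+4b'V$.

For $i\ge1$, apply (4) to all differences of an element of $\mathcal N_i$ and an element of $\mathcal N_{i-1}$ that have norm at most $3\varepsilon_i$. Use
$$u_i=\log(|\mathcal N_i||\mathcal N_{i-1}|)+t+i+1\le CiV .$$
All failure probabilities together sum to less than $e^{-t}$. Every $M\in\mathcal M$ is an element of $\mathcal N_0$ plus a series of such differences. The series contributes at most $\sum_i3\varepsilon_i(\sqrt{2u_i}+b'u_i)\le C\sqrt d+Cb'V$. ∎

### 3.2 Guarantees with a decision-dependent radius

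**Theorem 3.4.** *There is an absolute constant $C\ge1$ with the following property. Let Assumption 2.1 hold, and put*
$$t=\log(1/\beta),\qquad \kappa=1+Cb\sqrt{\frac{n+t}{cN}} .$$
*With probability at least $1-\beta$, all $x\in\mathbb R^n_+$ satisfy*
$$x^\top Zx\le\kappa\big(\Gamma(x)+C\|x\|_1\|x\|+2\sqrt t\,\|x\|^2\big).$$

*Proof.* For each $k$, apply Lemma 3.3 to $\bigcup_{|S|=k}\mathcal M(S)$, with $H=\log\binom nk$, $d=C_0k$ and $t+k$ in place of $t$. By (1) and a union bound, with probability at least $1-\beta$,
$$\langle M,Z\rangle\le\kappa\big(\sqrt{2(H_k+t)}+C\sqrt k\big)\quad\text{for all }k,\ |S|=k,\ M\in\mathcal M(S). \tag{8}$$
This statement is unaffected by relabelling coordinates. It therefore suffices to deduce the claim for sorted $x\ne0$.

The layers $L_i=x_{\le i}x_{\le i}^\top-x_{\le i-1}x_{\le i-1}^\top$ are orthogonal and have norms $\sigma_i$. On the support of $x$ put $U_i=\langle L_i,Z\rangle/(\kappa\sigma_i)$, so that $x^\top Zx=\kappa\sum_i\sigma_iU_i$.

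For a unit vector $a\in\mathbb R^k$, the matrix $\sum_{i\le k}a_iL_i/\sigma_i$ belongs to $\mathcal M([k])$. Maximizing (8) over $a$ and squaring gives
$$P_k:=\sum_{i\le k}U_i^2\le2H_k+C\sqrt{kH_k}+4t\le\sum_{i\le k}\big(2h_i+C\sqrt{h_i}\big)+4t .$$

Define $v_i,w_i\ge0$ by $\sum_{i\le k}w_i^2=\min\{P_k,4t\}$ and $v_i^2=U_i^2-w_i^2$. Then $|U_i|\le v_i+w_i$, and Cauchy–Schwarz gives $\sum_i\sigma_iw_i\le2\sqrt t\,\|x\|^2$.

The partial sums of $v_i^2$ are at most those of $2h_i+C\sqrt{h_i}$. Summation by parts and Lemma 2.4(a),(b) now give
$$\sum_i\sigma_iv_i\le\sum_i\Big(\frac{\sigma_i^2}{2\lambda_i}+\frac{\lambda_iv_i^2}2\Big)\le\Gamma(x)+C\sum_i\lambda_i\sqrt{h_i}\le\Gamma(x)+C\|x\|_1\|x\| .\qquad∎$$

With the constants of Theorem 3.4, define
$$\boxed{\ \theta^*(x):=\kappa\sqrt{\frac cN}\left(\frac{\Gamma(x)}{\|x\|^2}+\frac C{\|x\|}+2\sqrt{\log(1/\beta)}\right).\ } \tag{9}$$

**Corollary 3.5.** *Under Assumption 2.1, the radius $\theta^*$ satisfies (3). Moreover, with probability at least $1-2\beta$,*
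$$\widehat x^\top Q\widehat x\le\widehat J\le\min_{x\in\Delta}\Big\{x^\top Qx+\kappa\sqrt{\tfrac cN}\big(\Gamma(x)+C\|x\|+4\sqrt t\,\|x\|^2\big)\Big\}. \tag{10}$$

*Proof.* On the event of Theorem 3.4, the objective in (2) dominates $x^\top Qx$ on all of $\Delta$. This gives (3). Let $x$ be a deterministic minimizer of the right-hand side of (10). By (4), $-x^\top Zx\le\kappa\sqrt{2t}\,\|x\|^2$ with probability at least $1-\beta$. Evaluate (2) at this $x$. ∎

**Remark 3.6.** In the first two cases of Proposition 2.2 we have $\kappa=1$. In the Wishart model of [4], where $\nu=n$, we have $\kappa=1+O(N^{-1/2})$ for fixed $\beta$, uniformly in $n$.

For fixed $\beta$ and support size $k=o(n)$, the term containing $\Gamma$ dominates the other error terms in (9) and (10), by (6). For example, at a uniform decision on $k$ coordinates,
$$\theta^*(x)\sim\kappa\sqrt{2ck\log(n/k)/N}.$$

## 4 Optimality under GOE noise

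From now on we work in the GOE model, so $\kappa=1$. A radius is *valid* if (3) holds for every $Q\in\mathcal S^n$. Put
$$F(x):=\max_\pi x_\pi^\top Gx_\pi,\qquad\omega(x):=\mathbb EF(x).$$

We use three standard facts. Let $\mathbb P_0$ be the law of $G$, and let $f$ be $1$-Lipschitz on $\mathcal S^n$.

- **Concentration** [23]. For $u\ge0$, $\mathbb P[f(G)-\mathbb Ef(G)\ge u]\le e^{-u^2/2}$.
- **Talagrand's inequality** [24]. For every law $\mathbb P$, $\ \mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f\le W_2(\mathbb P,\mathbb P_0)\le\sqrt{2D(\mathbb P\|\mathbb P_0)}$.
- **Operator norm** [11]. The bound $\|G\|_{\rm op}\le C\sqrt n$ holds in expectation, and with probability tending to one.

As a function of $G$, the variable $F(x)$ is $\|x\|^2$-Lipschitz.

### 4.1 Planted instances; role of the transportation inequality

Let $x$ be sorted with support size $K$. Define $M\in\mathcal S^K$ by
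$$M_{ij}:=x_ix_j/\lambda_{\max\{i,j\}} .$$
This matrix is layered and entrywise nonnegative. By Lemma 2.4(a), $x^\top Mx=\Gamma(x)$. We will show that a randomly placed copy of $M$, slightly scaled down, changes the law of $G$ little in relative entropy.

**Lemma 4.1.** *Every $T\subseteq[K]$ satisfies $\|M_T\|_F^2\le2H_{|T|}$.*

*Proof.* Put $s_j^T=\sum_{i\in T,\,i\le j}x_i^2$. A block $(l,r]$ with multiplier $\lambda$ contributes $\lambda^{-2}\big((s_r^T)^2-(s_l^T)^2\big)$ to $\|M_T\|_F^2$.

Suppose that the block contains $j$ elements of $T$. Then $s_l^T\le s_l$ and $s_r^T-s_l^T\le s_{l+j}-s_l$. Its contribution is therefore at most
$$\lambda^{-2}(s_{l+j}^2-s_l^2)\le2(H_{l+j}-H_l),$$
by the majorant property. Summing over blocks gives twice a sum of $h_i$ over $|T|$ distinct indices, which is at most $2H_{|T|}$. ∎

Fix $J\subseteq[n]$ with $|J|\ge\max\{K,n/2\}$. Let $\iota:[K]\to J$ be a uniformly random injection, independent of $G$. Write $x^\iota\in\mathbb R^n$ and $M^\iota\in\mathcal S^n$ for the copies of $x$ and $M$ placed by $\iota$. Let $\mathbb P_\gamma$ be the law of
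$$Y_\gamma:=\sqrt\gamma\,M^\iota+G .$$

**Lemma 4.2.** *For each $\gamma\in(0,1)$ there are $C_\gamma,a_\gamma>0$, depending only on $\gamma$, such that*
$$D(\mathbb P_\gamma\|\mathbb P_0)\le C_\gamma\big(1+K(K/n)^{a_\gamma}\big).$$

*Proof.* Let $\iota'$ be an independent copy of $\iota$ and write $M'=M^{\iota'}$. Then
$$D(\mathbb P_\gamma\|\mathbb P_0)=\mathbb E\log\mathbb E_{\iota'}\exp\big(\sqrt\gamma\langle Y_\gamma,M'\rangle-\tfrac\gamma2\|M'\|_F^2\big).$$
Fix $\iota$. Let $S$ be its image, and let $T$ be the intersection of the images of $\iota$ and $\iota'$. By Jensen's inequality, we may integrate the entries of $G$ outside $S\times S$ inside the logarithm. This replaces the exponent by
$$\gamma\big(\langle M^\iota_T,M'_T\rangle-\tfrac12\|M'_T\|_F^2\big)+\sqrt\gamma\langle G,M'_T\rangle, \tag{11}$$
which is zero if $T$ is empty.

For $j\in[K]$ put $\ell_j=j\log(eK/j)$, so that $\ell_j\ge j$ and $\binom Kj\le e^{\ell_j}$. Let $\Xi_j$ be the supremum of $\langle G,\cdot\rangle$ over all $\mathcal M(T')$ with $T'\subseteq S$ and $|T'|=j$.

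Apply Lemma 3.3 with $H=\ell_j$, $d=C_0j$ and $t=u+j$. With probability at least $1-e^{-u}$, we get $\Xi_j^2\le C_1(\ell_j+u)$ for all $j$. Hence $\xi:=\max_j(\Xi_j^2/C_1-\ell_j)_+$ satisfies $\mathbb E\xi\le1$.

Put $\eta=1-\gamma$. The bracket in (11) is at most $\frac12\|M^\iota_T\|_F^2$. If $|T|=j$, Lemma 4.1 therefore bounds (11) by
$$\gamma H_j+\sqrt{2H_j}\,\Xi_j\le(1-\eta/2)H_j+C_1(\ell_j+\xi)/\eta .$$
Furthermore,
$$\mathbb P[|T|=j]\,e^{H_j}\le\binom Kj\Big(\frac{2K}n\Big)^j\frac{(en)^j}{j!}\le e^{4\ell_j}.$$

Put $\alpha=5+C_1/\eta$ and $K'=K(K/n)^{\eta/(2\alpha)}$. Since $H_j\ge j\log(n/K)$,
$$\alpha\ell_j-\eta H_j/2\le\alpha j\log(eK'/j)\le\alpha K' .$$
Combining these estimates with $\ell_j\ge j$ gives
$$D(\mathbb P_\gamma\|\mathbb P_0)\le\frac{C_1}\eta+\log\Big(1+\sum_{j\ge1}e^{-j+\alpha K'}\Big)\le\frac{C_1}\eta+1+\alpha K' .\qquad∎$$

The function $Y\mapsto\max_\iota(x^\iota)^\top Yx^\iota$ is $\|x\|^2$-Lipschitz. Its mean under $\mathbb P_\gamma$ is at least $\sqrt\gamma\,\Gamma(x)$, as the planted injection shows. Talagrand's inequality and Lemma 4.2 thus yield, with a new constant $C_\gamma$,
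$$\mathbb E\max_{\iota:[K]\to J}(x^\iota)^\top Gx^\iota\ge\sqrt\gamma\,\Gamma(x)-C_\gamma\sqrt K\,\|x\|^2. \tag{12}$$

### 4.2 The smallest valid radius

If $x$ has many tiny entries, the error term in (12) can exceed $\Gamma(x)$. We therefore apply (12) to the large entries only and place the others greedily.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all $n$ and all $x\in\mathbb R^n_+$ with at most $\delta n$ nonzero entries,*
$$(1-\varepsilon)\Gamma(x)\le\omega(x)\le(1+\varepsilon)\Gamma(x).$$
*Without any restriction on the support,*
$$(1-\varepsilon)\Gamma(x)-C_\varepsilon\|x\|_1\|x\|\le\omega(x)\le\Gamma(x)+C\|x\|_1\|x\|. \tag{13}$$

*Proof.* Integrating the tail bound of Theorem 3.4 gives the upper bound in (13). The other upper bound then follows from (6).

For the first lower bound, let $x$ be sorted with $\|x\|=1$ and support size $k\le\delta n$, where $\delta\le1/4$. Write $\Lambda=\Lambda(x)$ and $\bar h=\log(e/\delta)$, so that $\bar h\le h_k$. Fix $\gamma\in(0,1)$ and an integer $R\ge2$.

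*Step 1: choosing the cut.* We claim that some $K\in[k]$ satisfies
$$Kh_K\le2^{R+1}R^2\Lambda^2,\qquad\|x_{>K}\|\le1/R,\qquad Kx_{K+1}\sqrt{h_K}\le2\Lambda/R. \tag{14}$$
If $kh_k\le2^{R+1}R^2\Lambda^2$, take $K=k$.

Otherwise there is a smallest power of two $K_0\le k$ with $K_0h_{K_0}\ge R^2\Lambda^2$. Lemma 2.4(d) gives $h_1\le\Lambda^2$, so $K_0\ge2$. Minimality gives $K_0h_{K_0}<2R^2\Lambda^2$. Since $h_k\le h_{K_0}$, it follows that $2^RK_0<k$.

Each of the numbers $K=2^iK_0$, $1\le i\le R$, satisfies the first condition in (14). Each satisfies the second by Lemma 2.4(d). The $R$ intervals $(K/2,K]$ are disjoint, so one of them contributes at most $\Lambda/R$ to $\Lambda$. That choice of $K$ satisfies the third condition.

*Step 2: splitting $\Gamma$.* Put $\Theta=\sum_{j>K}d_j\,j\sqrt{h_j}\le\Lambda$. For feasible $u$, Cauchy–Schwarz and (1) give
$$\sum_{i>K}\sigma_iu_i\le\sqrt2\sum_{j>K}d_j\sum_{K<i\le j}u_i\le2\sum_{j>K}d_j\sqrt{jH_j}\le2(1+1/\bar h)\Theta .$$
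By Lemma 2.4(a),
$$\Gamma(x)\le\Gamma(x_{\le K})+2\Theta+2\Lambda/\bar h. \tag{15}$$

*Step 3: constructing a permutation.* Split $[n]$ into sets $J_1$ and $J_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $y$ be a placement of $x_{\le K}$ in $J_1$ that maximizes $y^\top Gy$. It depends only on $G_{J_1}$. By (12) and (14),
$$\mathbb E\,y^\top Gy\ge\sqrt\gamma\,\Gamma(x_{\le K})-C_{\gamma,R}\,\Lambda/\sqrt{\bar h}. \tag{16}$$

Given $G_{J_1}$, the restriction $g$ of $\sqrt2\,Gy/\|y\|$ to $J_2$ is standard normal. Place $x_{K+1},\dots,x_k$ in $J_2$ in decreasing order of $g$, and call the resulting vector $z$. Then $y+z$ is a permutation of $x$. Also $\mathbb E\,z^\top Gz=0$, because $z$ is independent of $G_{J_2}$. The cross term is
$$2z^\top Gy=\sqrt2\,\|y\|\sum_{K<j\le k}d_j\,T_{j-K}(g).$$

The sum $T_{j-K}(g)$ dominates the sum of the maxima of $j-K$ disjoint groups, each with $\lfloor|J_2|/j\rfloor$ entries. The expected maximum of $m$ standard normals is $(1+o(1))\sqrt{2\log m}$, and here $n/j\ge1/\delta$. Hence
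$$\mathbb E\,T_{j-K}(g)\ge(1-\eta_\delta)(j-K)\sqrt{2h_j},$$
where $\eta_\delta$ depends only on $\delta$ and tends to zero with it. Using $\|y\|\ge1-1/R$ and the third condition in (14), we obtain
$$\mathbb E\,2z^\top Gy\ge2\Theta-C\Lambda(\eta_\delta+1/R). \tag{17}$$

Now combine (15), (16) and (17) with $\Lambda\le2\Gamma(x)$ and $\Gamma(x_{\le K})\le\Gamma(x)$. This gives
$$\frac{\omega(x)}{\Gamma(x)}\ge1-C\Big(1-\gamma+\frac1R+\eta_\delta\Big)-\frac{C_{\gamma,R}}{\sqrt{\bar h}} .$$
Choose first $\gamma$ and $R$, and then $\delta$. The first lower bound follows.

*Step 4: arbitrary support.* For any sorted $x$, let $v=x_{\le\lfloor\delta n\rfloor}$. Then $\|x-v\|\le\|x\|_1/\sqrt{\delta n}$. The operator norm bound gives $|\omega(x)-\omega(v)|\le C\sqrt n\,\|x\|\|x-v\|$. Lemma 2.4(a) and $H_n\le2n$ give the same bound for $\Gamma(x)-\Gamma(v)$. Applying the sparse case to $v$ proves (13). ∎

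**Theorem 4.4.** *Let $\beta\le1/2$, and let $\theta$ be a valid invariant radius in the GOE model. Then every $x\in\Delta$ satisfies*
$$\theta(x)\ge\sqrt{\frac cN}\Big(\frac{\omega(x)}{\|x\|^2}-2\Big). \tag{18}$$
*Consequently, for every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $\beta$, such that*
$$\theta(x)\ge(1-\varepsilon)\,\theta^*(x)\quad\text{for all }x\in\Delta\text{ with at most }\delta n\text{ nonzero entries.}$$
*If $\theta$ is valid but not invariant, both bounds hold for $\max_\pi\theta(x_\pi)$.*

*Proof.* Take $Q=0$. Then (3) says that $\widehat J\ge0$ with probability at least $1/2$. On this event,
$$\sqrt{c/N}\,\max_\pi x_\pi^\top Zx_\pi\le\|x\|^2\max_\pi\theta(x_\pi).$$
By concentration, $\mathbb P[F(x)\le\omega(x)-2\|x\|^2]\le e^{-2}<1/2$. This proves (18). The second claim follows from Theorem 4.3, (6) and (9). ∎

The next result concerns the radii suggested in [4, Section 3.2], for a fixed invariant matrix $R$. It includes constant radii and $\gamma/x^\top x$.

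**Corollary 4.5.** *Fix $\beta\le1/2$. Let $R=r_1I+r_2ee^\top$ be strictly copositive, and suppose that $\theta(x)=1/x^\top Rx$ is valid in the GOE model. If $x$ is uniform on $\lfloor\sqrt n\rfloor$ coordinates and $n$ is large, then*
$$\theta(x)\ge\frac1C\sqrt{\frac{cn}N},\qquad\text{whereas}\qquad\theta^*(x)\sim n^{1/4}\sqrt{\frac{c\log n}N}.$$

*Proof.* The function $f(s)=\sqrt{c/N}\,(r_1s+r_2)$ is affine and positive on $[1/n,1]$. By (18), Theorem 4.3 and Example 2.5, there is an absolute $\delta>0$ with $f(1/j)\le C/\sqrt j$ for all $j\le\delta n$.

Put $k=\lfloor\sqrt n\rfloor$ and $j=\lfloor\delta n\rfloor$. The number $1/k$ is a convex combination of $1$ and $1/j$, with weight at most $1/k$ on $1$. Thus $f(1/k)\le f(1)/k+f(1/j)\le C/\sqrt n$. The claim about $\theta^*$ is in Remark 3.6. ∎

### 4.3 Optimality among all decision rules

A *decision rule* is any measurable, possibly randomized, map from the sample to $\Delta$. This includes sample splitting, resampling and data-dependent radii such as $\gamma/x^\top\overline Qx$.

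**Theorem 4.6.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property in the GOE model. Let $x\in\Delta$ have support size $k$, where*
$$k\le\delta n\qquad\text{and}\qquad k\|x\|^2\le(n/k)^\delta. \tag{19}$$

*(a) Let $\widehat x$ solve (2) with the radius $\theta^*$ and $\beta=\varepsilon/2$. For every $Q$, with probability at least $1-\varepsilon$,*
$$\widehat x^\top Q\widehat x\le\min_\pi x_\pi^\top Qx_\pi+(1+\varepsilon)\sqrt{c/N}\;\Gamma(x).$$

*(b) Let $\check x$ be any decision rule, which may depend on $x$. There is $Q$ such that, with probability at least $1-\varepsilon$,*
$$\check x^\top Q\check x\ge\min_\pi x_\pi^\top Qx_\pi+(1-\varepsilon)\sqrt{c/N}\;\Gamma(x).$$

*Proof.* Part (a) follows from (10) and (6).

For (b), sort $x$ and use the construction of Section 4.1 with $J=[n]$ and $K=k$. Put $\gamma_0=(1-\varepsilon/2)^2$ and $\gamma_1=(1+\gamma_0)/2$. Draw the true matrix at random as
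$$Q^\iota=\sqrt{c/N}\,\big(\rho I-\sqrt{\gamma_0}\,M^\iota\big),\qquad\rho=\frac{\varepsilon\,\Gamma(x)}{2\|x\|^2}.$$
Then $(x^\iota)^\top Q^\iota x^\iota=-(1-\varepsilon)\sqrt{c/N}\,\Gamma(x)$. It suffices to prove $\mathbb P[\check x^\top Q^\iota\check x<0]\le\varepsilon$ on average over $\iota$.

The sample mean is sufficient for $Q$. The matrix $\rho I-\sqrt{N/c}\;\overline Q$ has the same joint law with $\iota$ as $Y_{\gamma_0}$, and we identify the two. Thus $\check x$ and $\iota$ are conditionally independent given $Y_{\gamma_0}$.

Put $\widehat M_\gamma=\mathbb E[M^\iota\mid Y_\gamma]$. The mutual information between $M^\iota$ and $Y_\gamma$ equals $\frac\gamma2\|M\|_F^2-D(\mathbb P_\gamma\|\mathbb P_0)$. By the I-MMSE identity [25], its derivative in $\gamma$ is $\frac12\mathbb E\|M^\iota-\widehat M_\gamma\|_F^2$, which is nonincreasing. Therefore
$$\frac d{d\gamma}D(\mathbb P_\gamma\|\mathbb P_0)=\tfrac12\,\mathbb E\|\widehat M_\gamma\|_F^2$$
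is nondecreasing. If $\delta\le a_{\gamma_1}$, then Lemma 4.2 and (19) give
$$\mathbb E\|\widehat M_{\gamma_0}\|_F^2\le\frac{2D(\mathbb P_{\gamma_1}\|\mathbb P_0)}{\gamma_1-\gamma_0}\le\frac{C_\varepsilon}{\|x\|^2}.$$

The variable $\check x^\top M^\iota\check x/\|\check x\|^2$ is nonnegative. By conditional independence, its mean is at most $\mathbb E\|\widehat M_{\gamma_0}\|_F$. Also $\rho\ge\varepsilon\sqrt{h_k}/(4\|x\|)$, by (6). Markov's inequality yields
$$\mathbb P[\check x^\top Q^\iota\check x<0]\le\frac{\mathbb E\|\widehat M_{\gamma_0}\|_F}\rho\le\frac{4\sqrt{C_\varepsilon}}{\varepsilon\sqrt{\log(e/\delta)}} .$$
This is at most $\varepsilon$ for small $\delta$. ∎

**Remark 4.7.** For large $n$, condition (19) holds for every decision with support size $n^{o(1)}$. It also holds for support size $o(n)$ if the positive entries have bounded ratios. The rule in (a) does not depend on $x$, so one robust problem is optimal for all these decisions at once.

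## 5 Conclusion

Under GOE noise, the radius (9) is asymptotically the smallest valid invariant radius at all decisions with support size $o(n)$. Under the spread condition (19), the model of [4] with this radius also has asymptotically optimal worst-case excess cost among all decision rules. The guarantee itself needs only Assumption 2.1.

We have not optimized the absolute constant in (9), and we make no claim about the time needed to solve (2). Optimality among all rules is not asserted outside (19). For decisions with large support, the appendix identifies the smallest radius through $\omega$, but gives no closed form.

## Appendix A: Decisions with large support

If a decision spreads its mass over a positive fraction of the coordinates, the remainder in (13) can have the same order as $\Gamma$. We show that the lower bound (18) is still asymptotically attained, away from the barycenter.

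**Theorem A.1.** *For every $\varepsilon>0$, with probability tending to one as $n\to\infty$,*
$$x^\top Gx\le\omega(x)+\varepsilon\,\Gamma(x)\qquad\text{for all }x\in\Delta .$$

*Proof.* We bound $F(x)$ for sorted $x\in\Delta$. All estimates are uniform in $x$. They hold on an event $\mathcal E_n$ that does not depend on $x$ and has probability tending to one. We include the bound $\|G\|_{\rm op}\le C\sqrt n$ in this event.

*Case 1: $\|x\|\le n^{-1/5}$.* Put $\tau=n^{-1/3}$. Round each entry of $x/\|x\|$ down to the nearest number $(1+\tau)^{-j}\ge\tau/\sqrt n$, or to zero if there is none. This moves the vector by at most $3\tau$.

There are at most $\exp(C\tau^{-1}\log^2n)$ sorted outcomes. By concentration and a union bound, $F-\omega\le C\tau^{-1/2}\log n$ at all of them. Both $F$ and $\omega$ are $C\sqrt n$-Lipschitz on the unit ball. Hence, by (6),
$$F(x)-\omega(x)\le Cn^{1/6}\log n\,\|x\|^2=o(\|x\|)=o(\Gamma(x)).$$

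*Case 2: $\|x\|>n^{-1/5}$.* Apply Theorem 3.4 to $\pm G$ with $\beta=1/n$. With Lemma 2.4(c), this gives $|v^\top Gv|\le C\sqrt{\log n}\,\|v\|_1\|v\|$ for all $v\ge0$. Polarizing on $\Delta$, rescaling, and splitting into positive and negative parts, we obtain
$$|u^\top Gv|\le C\sqrt{\log n}\,\big(\|u\|_1\|v\|+\|u\|\|v\|_1\big)\qquad(u,v\in\mathbb R^n). \tag{20}$$

Let $K=\lceil\sqrt n\rceil$. Since $\sum_ix_i=1$, some $k\in[n^{0.6},n^{0.8}]$ satisfies $kx_k\le C/\log n$. Put
$$y=x_{\le K},\qquad v=x_{\le k},\qquad z=x_{>k},\qquad z'_i=\min\{x_i,x_k\}.$$
We have $\|x-y\|\le n^{-1/4}$. So (20) gives, for every $\pi$,
$$x_\pi^\top Gx_\pi=v_\pi^\top Gv_\pi+2z_\pi^\top Gy_\pi+o(\|x\|). \tag{21}$$

Suppose that $w$ has at most $2k$ nonzero entries, each of modulus at most $x_k$. Then $\|w\|_1\le C/\log n$ and $\|w\|\le2n^{-0.3}$, so $w^\top Gy_\pi=o(\|x\|)$ by (20). Any permutation can be made to agree with $\pi$ on $[k]$ by at most $k$ transpositions. This changes the corresponding placement of $z'$ by such a vector $w$, and $z'-z$ is of the same kind. Therefore
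$$\max_{\pi'=\pi\text{ on }[k]}z_{\pi'}^\top Gy_\pi=\max_{\pi'}(z'_{\pi'})^\top Gy_\pi+o(\|x\|)=\sum_{j\ge k}d_j\,T_j(Gy_\pi)+o(\|x\|). \tag{22}$$

Let $g\in\mathbb R^n$ and $\zeta\in\mathbb R$ be independent and standard normal, and put $\mu_j=\mathbb ET_j(g)/\sqrt2$. For a unit vector $u$, the vector $Gu$ has the law of $(g+\zeta u)/\sqrt2$. As $T_j$ is $\sqrt j$-Lipschitz, we get $|\mathbb ET_j(Gu)-\mu_j|\le\sqrt j$.

The $K$-sparse unit vectors have a $1/n$-net of size at most $(3n^2)^K$. Concentration, a union bound and the operator norm bound give
$$|T_j(Gu)-\mu_j|\le C\sqrt{jK\log n}=o(j)$$
for all these unit vectors and all $j\ge n^{0.6}$. Since $\sum_jjd_j=1$, equations (21) and (22) show that, on $\mathcal E_n$,
$$F(x)=F(v)+\mu(x)+o(\|x\|),\qquad\mu(x):=2\|y\|\sum_{j\ge k}d_j\mu_j. \tag{23}$$
The number $\mu(x)$ is deterministic.

For fixed $x$, with probability at least $1/2$ both $F(x)$ and $F(v)$ lie within $3\|x\|^2$ of their means. This event meets $\mathcal E_n$ for large $n$. By (23), (6) and Theorem 4.3,
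$$\omega(x)=\omega(v)+\mu(x)+o(\Gamma(x))=\Gamma(v)+\mu(x)+o(\Gamma(x)).$$

Finally, apply Theorem 3.4 with $t=\sqrt{\log n}$. By (6), it gives $F(v)\le(1+o(1))\Gamma(v)$ for all $v\ge0$ with at most $n^{0.8}$ nonzero entries. Inserting this in (23) yields $F(x)\le\omega(x)+o(\Gamma(x))$. ∎

**Corollary A.2.** *Fix $\beta\le1/2$ and $\eta>0$ in the GOE model. There is a positive sequence $\varepsilon_n\to0$ such that*
$$\theta^\circ(x):=\sqrt{\frac cN}\;\frac{\omega(x)+\varepsilon_n\Gamma(x)}{\|x\|^2}$$
*is valid for large $n$. For large $n$, every valid invariant radius $\theta$ satisfies*
$$\theta(x)\ge(1-o(1))\,\theta^\circ(x)\qquad\text{and}\qquad\theta(x)\ge\theta^*(x)/C_\eta,$$
*uniformly over all $x\in\Delta$ with $\|x-e/n\|_1\ge\eta$.*

*Proof.* Validity follows from Theorem A.1 if $\varepsilon_n$ tends to zero slowly enough. By (18) and (6), both lower bounds follow once we know that $\Gamma(x)\le C_\eta\,\omega(x)$. By (13), it is enough to prove
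$$\omega(x)\ge\|x\|\,\|x-e/n\|_1/C .$$

Sort $x$, and pair $i$ with $i'=n+1-i$ for $i\le n/2$. Let $\bar x$ be obtained by averaging within pairs, so that $\|\bar x\|\ge\|x\|/\sqrt2$. Put $f_i=(e_i-e_{i'})/\sqrt2$. For any signs $\epsilon_i$, the vector
$$\bar x+\sum_i\epsilon_i\,\frac{x_i-x_{i'}}{\sqrt2}\,f_i$$
is a permutation of $x$.

Choose $\epsilon_i=\operatorname{sign}(f_i^\top G\bar x)$. Since every $f_i$ is orthogonal to $\bar x$, these signs are independent of all $f_i^\top Gf_j$. Moreover $f_i^\top G\bar x\sim\mathcal N(0,\|\bar x\|^2/2)$. Taking expectations gives $\omega(x)\ge\|x\|\sum_i(x_i-x_{i'})/C$.

If $m$ is a median of the entries of $x$, then $\sum_i(x_i-x_{i'})=\|x-me\|_1\ge\frac12\|x-e/n\|_1$. ∎
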